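# The Largest Mean Independent Block of a Tensor Response: Optimal Estimation and Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projecting a tensor response along two modes at once can remove all of its mean dependence on a predictor, even when no projection along a single mode does. We ask whether the largest such block can be learned from data. With a suitable rule for ties the block is unique, and we show that a ridge iteration of tensor martingale difference divergence matrices recovers it at the root-$n$ rate. The iteration runs in polynomial time, and needs neither an initial estimate nor an identifiability assumption. We also determine the minimax rate. If the block has total codimension $d$, the squared error is of order $\kappa^{d-1}\nu/(n\gamma)$, where $\nu$ is a moment, $\gamma$ is a gap, and $\kappa$ is a condition number. The constants do not depend on the size of the tensor. Finally, we give a wild bootstrap test for an estimated block that requires no sample splitting.

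*Key words and phrases:* Martingale difference divergence, minimax rate, operator scaling, shrunk subspace, sufficient dimension reduction, tensor regression.

## 1. Introduction

Regressions with a matrix or tensor response arise in economics, imaging, and many other fields. Since the response has many entries, a useful first step is to discard a part whose mean does not change with the predictor.

One line of research reduces each mode through a Tucker structure. Li and Zhang (2017) did so under a linear model. Lee, Zhang and Li (2025) removed the model assumption by introducing the tensor martingale difference divergence, which extends the metrics of Shao and Zhang (2014) and Lee and Shao (2018). Their estimator finds, for each mode $k$, all directions $\alpha_k$ such that $\mathcal Y\times_{(k)}\alpha_k^{\mathrm T}$ is mean independent of the predictor $X$. They also tested, for given $\alpha_1$ and $\alpha_2$, the two-sided hypothesis

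$$
\mathbb E(\mathcal Y\times_{(1)}\alpha_1^{\mathrm T}\times_{(2)}\alpha_2^{\mathrm T}\mid X)=\mathbb E(\mathcal Y\times_{(1)}\alpha_1^{\mathrm T}\times_{(2)}\alpha_2^{\mathrm T})\quad\text{almost surely}. \tag{1.1}
$$

This hypothesis describes structure that the one-sided subspaces do not capture. Consider a matrix response with

$$
\mathbb E(\mathcal Y\mid X)=\beta_1F(X)^{\mathrm T}+G(X)\beta_2^{\mathrm T}, \tag{1.2}
$$

where $\beta_1,\beta_2$ are unit vectors, and the coordinates of $F$ and $G$ are linearly independent modulo constants. No one-sided reduction is possible. Yet (1.1) holds with $\alpha_k\perp\beta_k$, so a $100\times100$ response reduces to 199 coordinates. We therefore ask: *can the largest block satisfying (1.1) be estimated without a model, and how accurately?*

Additive structures like (1.2) appear in factor analysis. Yuan et al. (2023) fitted row and column factors by quasi-likelihood under a dynamic model, and Lam and Cen (2024) studied main effects, for which $\beta_1$ and $\beta_2$ are known. In our problem the loadings are unknown, and the two terms may be related in any way.

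Another line of research treats the noiseless problem. The largest common zero block of a family of matrices determines its noncommutative rank (Fortin and Reutenauer, 2004), and is described by a *shrunk subspace*. The rank can be computed by operator scaling (Gurvits, 2004; Garg et al., 2020). For the subspace, see Ivanyos, Qiao and Subrahmanyam (2018), Hamada and Hirai (2021), and Hirai and Sakabe (2024). The closest work to ours is Franks, Soma and Goemans (2023). They computed the smallest shrunk subspace of an exactly given input by a scaling algorithm, and proved its stability for errors exponentially small in a polynomial of the input size. For families of two matrices, Demmel and Kågström (1987) gave related perturbation bounds. In our setting the input itself is noisy, and generally has no nontrivial zero block.

This article makes three contributions. First, we construct an estimator of the block and its size that is root-$n$ consistent under moment conditions alone. Second, we prove matching upper and lower bounds for every sample size. These give a stability theorem for shrunk subspaces that is free of the ambient dimensions, and has the sharp power of the condition number. Third, we derive a test that accounts for the estimation of $\alpha_1$ and $\alpha_2$, an issue raised in the discussion of Lee, Zhang and Li (2025).

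Section 2 develops the estimator and its optimality, and Section 3 the test. Section 4 constructs the examples behind the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Two-Sided Mean Dimension Reduction

### 2.1. Model and central pair

Let $\mathcal Y\in\mathbb R^{r_1\times\cdots\times r_m}$ with $m\ge2$, let $X\in\mathbb R^p$, and write $\mu=\mathbb E(\mathcal Y)$. Let $(X',\mathcal Y')$ be an independent copy of $(X,\mathcal Y)$. We assume throughout that

$$
\mathbb E(\|X\|^2+\|\mathcal Y\|_F^2)<\infty,\qquad \nu=\mathbb E(\|\mathcal Y-\mu\|_F^2\|X-X'\|)<\infty. \tag{2.1}
$$

We project along modes 1 and 2, and leave any other modes intact. We write $\Pi_S$ for the orthogonal projection onto $S$, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semi-definite order.

A pair $S=(S_1,S_2)$ of subspaces $S_k\subseteq\mathbb R^{r_k}$ is *reducing* if (1.1) holds with $\operatorname{span}(\alpha_k)=S_k^\perp$. Equivalently, for bases $\beta_k$ of $S_k$ and some tensor-valued functions $\mathcal F$ and $\mathcal G$,

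$$
\mathbb E(\mathcal Y\mid X)=\mu+\mathcal F(X)\times_{(1)}\beta_1+\mathcal G(X)\times_{(2)}\beta_2 .
$$

The *type* of a pair is $(\dim S_1,\dim S_2)$. We say that $(i,j)$ *precedes* $(i',j')$ if $i+j<i'+j'$, or if the sums are equal and $j<j'$.

**Definition 1.** A *central pair* $\mathcal S=(\mathcal S_1,\mathcal S_2)$ is a reducing pair of the earliest possible type. We denote that type by $(d_1,d_2)$, and call $d=d_1+d_2$ the *structural dimension*.

Let $\mathcal E_k$ be the mode-$k$ subspace of Lee, Zhang and Li (2025). Thus $\mathcal E_1$ and $\mathcal E_2$ are the smallest subspaces for which $(\mathcal E_1,\{0\})$ and $(\{0\},\mathcal E_2)$ are reducing.

**Proposition 1.** *The central pair exists and is unique. Moreover, $\mathcal S_k\subseteq\mathcal E_k$ for $k=1,2$, and $d\le\min(\dim\mathcal E_1,\dim\mathcal E_2)$.*

The uniqueness restates the known uniqueness of the smallest shrunk subspace. In (1.2) with $r_1,r_2\ge3$, we have $\mathcal E_k=\mathbb R^{r_k}$, whereas $\mathcal S_k=\operatorname{span}(\beta_k)$ and $d=2$.

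### 2.2. Weighted tensor martingale difference divergence

With $\mathcal Y_{(k)}$ the mode-$k$ matricization, Lee, Zhang and Li (2025) defined

$$
M^{(k)}(\mathcal Y\mid X)=-\mathbb E\{(\mathcal Y_{(k)}-\mu_{(k)})(\mathcal Y'_{(k)}-\mu_{(k)})^{\mathrm T}\|X-X'\|\}.
$$

We apply this matrix to a reweighted response. For positive semi-definite $P\in\mathbb R^{r_1\times r_1}$ and $Q\in\mathbb R^{r_2\times r_2}$, let

$$
\begin{gathered}
M_1(Q)=M^{(1)}(\mathcal Y\times_{(2)}Q^{1/2}\mid X),\qquad M_2(P)=M^{(2)}(\mathcal Y\times_{(1)}P^{1/2}\mid X),\\
D(P,Q)=\operatorname{trace}\{PM_1(Q)\}=\operatorname{trace}\{QM_2(P)\}.
\end{gathered}
$$

For subspaces we abbreviate $D(\Pi_A,\Pi_B)$ as $D(A,B)$. Given i.i.d. data $\{(X_l,\mathcal Y_l)\}_{l=1}^n$, the sample versions $\widehat M_1,\widehat M_2,\widehat D$ replace $\mu$ by $\overline{\mathcal Y}$, and the expectation by the average over all $n^2$ pairs of observations.

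**Proposition 2.** *A pair $S$ is reducing if and only if $D(S_1^\perp,S_2^\perp)=0$. Moreover, there are $r_1\times r_2$ matrices $\Gamma$ and $\widehat\Gamma$, with entries in a Hilbert space, such that for all $\alpha_1,\alpha_2$,*

$$
D(\alpha_1\alpha_1^{\mathrm T},\alpha_2\alpha_2^{\mathrm T})=\|\alpha_1^{\mathrm T}\Gamma\alpha_2\|_F^2,\qquad \widehat D(\alpha_1\alpha_1^{\mathrm T},\alpha_2\alpha_2^{\mathrm T})=\|\alpha_1^{\mathrm T}\widehat\Gamma\alpha_2\|_F^2 .
$$

*The error $\delta=\|\widehat\Gamma-\Gamma\|_F$ satisfies $\mathbb E(\delta)\le2(\nu/n)^{1/2}$.*

When $d\ge1$, we define the total signal, the gap, and the condition number by

$$
\sigma^2=D(I,I),\qquad \gamma=\min\{D(S_1^\perp,S_2^\perp):\text{the type of }S\text{ precedes }(d_1,d_2)\},\qquad \kappa=\sigma^2/\gamma .
$$

By compactness $0<\gamma\le\sigma^2$, so a positive gap is not an assumption. The one-sided analogue of $\gamma$ is the smallest nonzero eigenvalue of $M^{(k)}$. Our loss is $\operatorname{dist}(S,S')=\max_{k=1,2}\|\Pi_{S_k}-\Pi_{S'_k}\|$.

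### 2.3. Subspace and dimension estimation

The leading eigenvectors of $M^{(1)}$ need not be close to $\mathcal S_1$. In (1.2), for instance, $M^{(1)}$ includes the divergence matrix of $G(X)$, which is unrelated to $\beta_1$. We instead let each mode downweight the directions that the other should ignore.

Choose a ridge parameter $\lambda>0$ and an integer $\bar d\ge\max(d,1)$. The choice $\bar d=\min(r_1,r_2)$ is always valid. Put $\eta=1/(4\bar d)$ and $a=1+\eta$.

**Step 1:** Starting from $Q_0=I$, compute, for $l=0,1,\ldots$,

$$
P_l=\{I+\widehat M_1(Q_l)/\lambda\}^{-1},\qquad Q_{l+1}=\{I+\widehat M_2(P_l)/(a\lambda)\}^{-1}. \tag{2.2}
$$

Stop at the first $l$ with $Q_l\preceq(1+\eta^2/2)Q_{l+1}$, and set $(P,Q)=(P_l,Q_l)$.

**Step 2:** Let $(\widehat d_1,\widehat d_2)$ be the type $(i,j)$, with $j\le\bar d$, for which $i+aj$ is nearest to $\operatorname{trace}(I-P)$.

**Step 3:** Let $\widehat{\mathcal S}(i,j)$ be the pair spanned by the eigenvectors for the $i$ smallest eigenvalues of $P$ and the $j$ smallest eigenvalues of $Q$. Return $\widehat{\mathcal S}=\widehat{\mathcal S}(\widehat d_1,\widehat d_2)$.

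The update (2.2) is a ridge version of operator scaling. For $a=1$, its fixed point equation is the one used by Hoffmann, Mai and Speicher (2023), who also used a trace to study the noncommutative rank of exact inputs. The factor $a$ breaks ties, in the spirit of the perturbed objective of Franks, Soma and Goemans (2023). The next theorem is deterministic, and describes the iteration under noise.

**Theorem 1.** *Suppose $1\le d\le\bar d$ and $\delta^2\le\rho\lambda$. Put*

$$
L=12\bar d(2d+1+4\rho),\qquad \Delta=L^{d+2}\kappa^{d-1}\lambda/\gamma .
$$

(i) *Step 1 stops with $l\le64\bar d^{\,2}r_2\log\{1+\widehat D(I,I)/\lambda\}$. This holds for any data.*

(ii) *We have $\operatorname{dist}^2\{\widehat{\mathcal S}(d_1,d_2),\mathcal S\}\le\Delta$.*

(iii) *If $\rho\le\eta/4$ and $L\Delta\le1$, then $(\widehat d_1,\widehat d_2)=(d_1,d_2)$.*

**Corollary 1.** *Fix any distribution satisfying (2.1). If $\lambda\to0$ and $n\lambda\to\infty$, then $\mathbb P\{(\widehat d_1,\widehat d_2)=(d_1,d_2)\}\to1$. If Steps 1 and 3 are rerun with this estimated type and $\lambda=1/n$, then $\operatorname{dist}(\widehat{\mathcal S},\mathcal S)=O_p(n^{-1/2})$.*

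**Corollary 2.** *Suppose $d\ge1$. There is a constant $C_d$, depending only on $d$, such that every pair $S$ of type $(d_1,d_2)$ satisfies*

$$
\operatorname{dist}^2(S,\mathcal S)\le C_d\,\kappa^{d-1}D(S_1^\perp,S_2^\perp)/\gamma .
$$

The criterion $D$ therefore always grows quadratically away from the central pair. For other reducing pairs this can fail, and Section 4.2 shows that root-$n$ estimation can then be impossible.

### 2.4. Minimax rate

The factor $\kappa^{d-1}$ has no counterpart in the usual perturbation bounds for singular subspaces. It cannot be removed by any estimator. Fix $d\ge1$, and let $\mathcal P$ be the class of distributions satisfying (2.1) with structural dimension $d$, $\sigma^2\le\sigma_0^2$, $\gamma\ge\gamma_0$, and $\nu\le\nu_0$. Put

$$
\psi_n=\min\Big\{1,\ \Big(\frac{\sigma_0^2}{\gamma_0}\Big)^{d-1}\frac{\nu_0}{n\gamma_0}\Big\}.
$$

**Theorem 2.** *The following statements hold for every $n\ge1$.*

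(i) *Let $0<\alpha<1$ and $\lambda=64\bar d\nu_0/(\alpha^2n)$. Then, with $C=64\bar d(39\bar d^{\,2})^{d+3}$,*

$$
\sup_{\mathcal P}\mathbb P\{\operatorname{dist}^2(\widehat{\mathcal S},\mathcal S)>C\alpha^{-2}\psi_n\}\le\alpha .
$$

(ii) *Suppose $r_1>d$, $r_2\ge d$, $\sigma_0^2\ge2d\gamma_0$, and $\nu_0\ge10d^2\sigma_0^2$. Then, with $c=\{80d^2(2d)^{d-1}\}^{-1}$, every estimator $\widetilde{\mathcal S}$ satisfies*

$$
\sup_{\mathcal P}\mathbb P\{\operatorname{dist}^2(\widetilde{\mathcal S},\mathcal S)\ge c\psi_n\}\ge1/4 .
$$

Three comments are in order. First, $\gamma\le\sigma^2\le\nu$ for every distribution, so the last two conditions in (ii) only cost factors depending on $d$. Second, the estimator in (i) is not told the type, while (ii) holds even if the type is known. Third, the constants do not involve $p$ or $r_1,\ldots,r_m$. These may diverge with $n$, and for fixed $d$ the condition $\psi_n\to0$ is necessary and sufficient for uniformly consistent estimation in the setting of (ii).

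## 3. Testing Mean Independence

Fix a type $(i,j)$ with $i<r_1$ and $j<r_2$. We test

$$
H_0:(d_1,d_2)=(i,j)\qquad\text{against}\qquad H_1:\text{no pair of type }(i,j)\text{ is reducing}.
$$

These hypotheses parallel those of matrix rank tests (Robin and Smith, 2000).

Compute $\widehat{\mathcal S}(i,j)$ with $\lambda=1/n$ and $\bar d=\max(i+j,1)$. Let $\widehat\beta_k$ and $\widehat\alpha_k$ be orthonormal bases of its $k$th subspace and of the orthogonal complement. Define the linear map

$$
\widehat J(U,V)=U^{\mathrm T}\widehat\beta_1^{\mathrm T}\widehat\Gamma\widehat\alpha_2+\widehat\alpha_1^{\mathrm T}\widehat\Gamma\widehat\beta_2V,\qquad U\in\mathbb R^{i\times(r_1-i)},\ V\in\mathbb R^{j\times(r_2-j)}.
$$

Let $(\widehat U,\widehat V)$ minimize $\|\widehat\alpha_1^{\mathrm T}\widehat\Gamma\widehat\alpha_2+\widehat J(U,V)\|_F$, and put $\widetilde\alpha_1=\widehat\alpha_1+\widehat\beta_1\widehat U$ and $\widetilde\alpha_2=\widehat\alpha_2+\widehat\beta_2\widehat V$. The test statistic is

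$$
T_n=n\operatorname{trace}\{\widehat M^{(1)}(\mathcal Y\times_{(1)}\widetilde\alpha_1^{\mathrm T}\times_{(2)}\widetilde\alpha_2^{\mathrm T}\mid X)\}=n\|\widetilde\alpha_1^{\mathrm T}\widehat\Gamma\widetilde\alpha_2\|_F^2 .
$$

The proof of Proposition 2 gives $\widehat\Gamma=n^{-1}\sum_l(\mathcal Y_l-\overline{\mathcal Y})\otimes\widehat\varphi_l$, where the Gram matrix of the $\widehat\varphi_l$ is minus the double-centered matrix of distances $\|X_h-X_l\|$. All computations are thus finite dimensional. We calibrate $T_n$ by a wild bootstrap, a device used for other mean independence problems by Lee, Zhang and Shao (2020) and Lee and Zhang (2026).

**Step 1:** Draw i.i.d. standard normal $\xi_l$, and form $\Xi=n^{-1/2}\sum_l\xi_l(\mathcal Y_l-\overline{\mathcal Y})\otimes\widehat\varphi_l$.

**Step 2:** Compute $T_n^*=\min_{U,V}\|\widehat\alpha_1^{\mathrm T}\Xi\widehat\alpha_2+\widehat J(U,V)\|_F^2$.

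**Step 3:** Reject $H_0$ if $T_n$ exceeds the conditional $(1-\alpha)$th quantile of $T_n^*$.

**Theorem 3.** *Fix any distribution satisfying (2.1).*

(i) *Under $H_0$, $T_n$ converges in distribution to $T=\sum_lw_lN_l^2$, where the $N_l$ are independent standard normal variables and the weights $w_l\ge0$ are summable. The conditional law of $T_n^*$ converges weakly to the same limit, in probability. If $T$ is not identically zero, the rejection probability tends to $\alpha$.*

(ii) *Under $H_1$, the rejection probability tends to one.*

Every type preceding $(d_1,d_2)$ falls under $H_1$. Testing the types in order therefore selects the central type with limiting probability $1-\alpha$, provided $T$ is not identically zero.

## 4. Examples

Let the first coordinate $X^{(1)}$ of $X$ be uniform on $(0,1)$, and let the other coordinates vanish. For $r_1\times r_2$ matrices $G_j$, consider

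$$
\mathcal Y=\sum_jf_j(X^{(1)})G_j+\varepsilon,\qquad f_j(x)=\pi j\cos(\pi jx), \tag{4.1}
$$

where $\varepsilon$ is centered and independent of $X$. If $m>2$, place this matrix in one slice and set the other slices to zero. Since $|x-x'|=\int_0^1(1\{x\le t\}-1\{x'\le t\})^2dt$,

$$
-\int_0^1\!\!\int_0^1 f_j(x)f_l(x')|x-x'|\,dx\,dx'=2\int_0^1\sin(\pi jt)\sin(\pi lt)\,dt=1\{j=l\}.
$$

Hence $D(A,B)=\sum_j\|\Pi_AG_j\Pi_B\|_F^2$.

### 4.1. A chain that amplifies noise

Take coordinate blocks $V_1,\ldots,V_d$ of dimension two, and $V_{d+1}$ of dimension one. Place the odd-numbered blocks in $\mathbb R^{r_1}$ and the even-numbered blocks in $\mathbb R^{r_2}$. This uses $d+1$ rows and $d$ columns. The unused rows and the unused columns form two further blocks.

Let $0<g\le h$ and $0\le\tau\le1$. Let $G_j$ be the matrix of the following bilinear form in $z\in V_j$ and $z'\in V_{j+1}$:

$$
gz_2z_1'-hz_1z_2'\quad(j<d),\qquad\qquad g(z_2-\tau z_1)z'\quad(j=d).
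$$

**Proposition 3.** *This model has structural dimension $d$, $\sigma^2\le2dh^2$, and $\gamma\ge g^2$. The complements $\mathcal S_1^\perp$ and $\mathcal S_2^\perp$ are spanned, in their respective modes, by $V_{d+1}$, the unused coordinates, and the vectors $(1,\theta_j)\in V_j$, where $\theta_j=\tau(h/g)^{d-j}$ for $j\le d$.*

A change of size $g\tau$ in one entry of $G_d$ thus changes a slope of the central pair by $\tau(h/g)^{d-1}$. Evaluating the pair for a small $\tau>0$ under the model with $\tau=0$ shows that the exponent $d-1$ in Corollary 2 is sharp.

### 4.2. The role of the rule for ties

Let $r_1=r_2=d\ge3$ be odd, and let $\varepsilon$ have i.i.d. standard normal entries. Take $G_1=I$. Let $G_2$ have ones on the superdiagonal, $\tau$ in the lower left corner, and zeros elsewhere. This is the classical perturbed Jordan block.

**Proposition 4.** *For each $\tau\in[0,1]$, the structural dimension is $d$, and there is exactly one reducing pair of type $(1,d-1)$. For every estimator of that pair, there is a $\tau\in[0,1]$ under which its loss is at least $(20n)^{-1/(2d)}/3$ with probability at least $1/4$.*

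So uniqueness and minimal total dimension do not by themselves give a root-$n$ rate.

## 5. Conclusion

The two-sided hypothesis (1.1) leads to a reduction that can be far smaller than the Tucker reduction. It is computable in polynomial time, and is estimable at the root-$n$ rate under moment conditions. Its statistical price is the factor $\kappa^{d-1}$.

Several questions remain. First, the constants in Theorem 2 are far apart as functions of $d$, and we have not studied the choice of $\lambda$ numerically. Second, the class $\mathcal P$ contains all types with $d_1+d_2=d$, and restricts the noise only through $\nu$. Faster rates are possible on subclasses, such as $d_2=0$. Finally, projecting three or more modes at once includes the computation of slice rank, which is NP-hard (Bläser et al., 2021). An efficient extension will therefore need further assumptions.

## Supplementary Material

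### S1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The pair $(\mathbb R^{r_1},\{0\})$ is reducing, so a central pair exists. If $S$ and $S'$ are reducing, then by bilinearity so are

$$
(S_1+S_1',\,S_2\cap S_2')\qquad\text{and}\qquad(S_1\cap S_1',\,S_2+S_2').
$$

If both $S$ and $S'$ are central, the total dimensions of these two pairs add to $2d$, so each equals $d$. The first pair cannot precede $(d_1,d_2)$. Hence $S_2=S_2'$, and then $S_1=S_1'$. Combining $\mathcal S$ in the same way with $(\mathcal E_1,\{0\})$ shows that $(\mathcal S_1\cap\mathcal E_1,\mathcal S_2)$ is reducing, so $\mathcal S_1\subseteq\mathcal E_1$. The same argument applies to mode 2. The bound on $d$ follows from minimality. ∎

**Proof of Proposition 2.** The quantity $D(A,B)$ is the sum of the squared martingale difference divergences of the entries of $\mathcal Y\times_{(1)}\Pi_A\times_{(2)}\Pi_B$. Under finite second moments, each is nonnegative, and vanishes exactly when that entry is mean independent of $X$ (Shao and Zhang, 2014, Theorem 1). This proves the first claim.

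Euclidean distance has negative type. That is, there is a map $\varphi$ into a separable Hilbert space with $\|\varphi(x)-\varphi(x')\|^2=2\|x-x'\|$; see Lyons (2013). Translate it so that $\mathbb E\varphi(X)=0$. Put $\mathcal Z=\mathcal Y-\mu$, $\widehat\varphi_l=\varphi(X_l)-\overline\varphi$, and

$$
\Gamma=\mathbb E\{\mathcal Z\otimes\varphi(X)\},\qquad \widehat\Gamma=n^{-1}\sum_l(\mathcal Y_l-\overline{\mathcal Y})\otimes\widehat\varphi_l .
$$

We regard these as matrices indexed by the first two modes. Substitute

$$
-\|x-x'\|=\langle\varphi(x),\varphi(x')\rangle-\|\varphi(x)\|^2/2-\|\varphi(x')\|^2/2
$$

into $D$ and $\widehat D$. The last two terms vanish by centering, which gives both representations. Next,

$$
\widehat\Gamma-\Gamma=n^{-1}\sum_l\{\mathcal Z_l\otimes\varphi(X_l)-\Gamma\}-\overline{\mathcal Z}\otimes\overline\varphi. \tag{S.1}
$$

Let $\nu_1=\mathbb E\{\|\mathcal Z\|_F^2\|\varphi(X)\|^2\}$ and $\nu_2=\mathbb E\|\mathcal Z\|_F^2\,\mathbb E\|\varphi(X)\|^2$. Then $\nu_1+\nu_2=2\nu$, and the Cauchy–Schwarz inequality gives $\mathbb E(\delta)\le(\nu_1/n)^{1/2}+\nu_2^{1/2}/n\le2(\nu/n)^{1/2}$. ∎

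The representation shows that $D$ and $\widehat D$ are linear and nondecreasing in each positive semi-definite argument. It also gives

$$
D(R,R')\le\sigma^2\|R\|\|R'\|,\qquad |\widehat D(R,R')^{1/2}-D(R,R')^{1/2}|\le\delta(\|R\|\|R'\|)^{1/2}. \tag{S.2}
$$

### S2. Proof of Theorem 1

Both updates in (2.2) reverse the order $\preceq$, and $Q_1\preceq Q_0$. Hence $Q_l$ is nonincreasing. Each step that fails the stopping rule lowers $\log\det Q_l$ by at least $\log(1+\eta^2/2)\ge1/(64\bar d^{\,2})$. Since $P_l\preceq I$, we have $Q_l\succeq\{1+\widehat D(I,I)/\lambda\}^{-1}I$. This proves (i).

Write $W=\widehat D/\lambda$ and $b=a(1+\eta^2/2)$. Since $d_2\le\bar d$,

$$
(b-a)d_2\le\eta/6,\qquad (b-1)d_2\le1/2 .
$$

At termination, $P,Q\preceq I$ and $Q^{-1}\preceq I+\widehat M_2(P)/(a\lambda)\preceq(1+\eta^2/2)Q^{-1}$. Together with the definition of $P$, this gives, for all $u$ and $v$,

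$$
\begin{gathered}
W(uu^{\mathrm T},Q)=u^{\mathrm T}P^{-1}u-\|u\|^2,\\
a(v^{\mathrm T}Q^{-1}v-\|v\|^2)\le W(P,vv^{\mathrm T})\le b\,v^{\mathrm T}Q^{-1}v .
\end{gathered}\tag{S.3}
$$

Put $A=\mathcal S_1^\perp$ and $B=\mathcal S_2^\perp$. Comparison with the reducing pairs $(\{0\},\mathbb R^{r_2})$ and $(\mathbb R^{r_1},\{0\})$ shows that

$$
\dim B\ge d_1,\qquad\text{and}\qquad \dim A\ge d_2+1\ \text{ if }d_2\ge1. \tag{S.4}
$$

The main task is to bound $P^{-1}$ on $A$ and $Q^{-1}$ on $B$.

**Step 1: The total weight.** Choose a basis $u_1,u_2,\ldots$ of $A$ that is orthonormal for the inner product $P^{-1}$ and orthogonal for the Euclidean one. Order it so that $s_i=\|u_i\|^2\le1$ is nondecreasing, and put $P_A=\sum_iu_iu_i^{\mathrm T}$. Extending this basis to $\mathbb R^{r_1}$ shows that $P-P_A$ is a sum of $d_1$ matrices $uu^{\mathrm T}$ with $u^{\mathrm T}P^{-1}u=1$. Define $v_i$, $t_i=\|v_i\|^2$, and $Q_B$ from $Q$ and $B$ in the same way.

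Since $D(P_A,Q_B)=0$, (S.2) and (S.3) yield

$$
\begin{aligned}
\operatorname{trace}(I-P)=W(P,Q)&=W(P-P_A,Q)+W(P_A,Q-Q_B)+W(P_A,Q_B)\\
&\le d_1+bd_2+\rho .
\end{aligned}\tag{S.5}
$$

Set $K=2d+1+4\rho$, so that $L=3K/\eta$. By (S.2) again,

$$
D(P,Q)\le2\widehat D(P,Q)+2\delta^2\le K\lambda. \tag{S.6}
$$

Let $\bar t_1\ge\cdots\ge\bar t_{d_2}$ be the nonzero eigenvalues of $\Pi_{\mathcal S_2}Q\Pi_{\mathcal S_2}$, and put $\bar t_j=0$ for $j>d_2$. The matrix $Q^{1/2}\Pi_{\mathcal S_2}Q^{1/2}$ has the same eigenvalues. Let $z_1,z_2,\ldots$ be its orthonormal eigenvectors in this order, and put $Q_{[j]}=\sum_{l\le j}Q^{1/2}z_lz_l^{\mathrm T}Q^{1/2}$. Then

$$
0\preceq Q_{[j]}\preceq Q,\qquad W(P,Q_{[j]})\le bj,\qquad \|\Pi_{\mathcal S_2}(Q-Q_{[j]})\Pi_{\mathcal S_2}\|\le\bar t_{j+1}. \tag{S.7}
$$

Define $\bar s_j$ and $P_{[j]}$ from $P$ and $\mathcal S_1$ likewise. The analogue of (S.7) holds with $W(P_{[j]},Q)\le j$.

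**Step 2: The weights on $A$.** Suppose $A\ne\{0\}$. For $1\le i\le d_2+1$, let $R=\sum_{l\le i}u_lu_l^{\mathrm T}$, which is defined by (S.4). We have $R\preceq P$ and $\|R\|=s_i$. By (S.3) and (S.7),

$$
W(R,Q-Q_{[i-1]})\ge i(1-s_i)-b(i-1)\ge1/2-is_i .
$$

Since $\Pi_A\Gamma=\Pi_A\Gamma\Pi_{\mathcal S_2}$, we have $D(R,R')=D(R,\Pi_{\mathcal S_2}R'\Pi_{\mathcal S_2})$ whenever the range of $R$ lies in $A$. Thus (S.2) and (S.7) bound the left side above by $2s_i(\sigma^2\bar t_i/\lambda+\rho)$. It follows that

$$
1/s_i\le2K+4\sigma^2\bar t_i/\lambda. \tag{S.8}
$$

In particular, $1/s_{d_2+1}\le L$.

For $i\le d_2$, let $A'=\operatorname{span}(u_l:l>i)$. Let $V\subseteq\mathcal S_2$ be spanned by the $i$ leading eigenvectors of $\Pi_{\mathcal S_2}Q\Pi_{\mathcal S_2}$. The complements of $A'$ and $B\oplus V$ have type $(d_1+i,d_2-i)$, which precedes $(d_1,d_2)$. Hence $D(A',V)=D(A',B\oplus V)\ge\gamma$, and

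$$
K\lambda\ge D(P_A,Q)=D(P_A,\Pi_{\mathcal S_2}Q\Pi_{\mathcal S_2})\ge s_{i+1}\bar t_i\gamma .
$$

Substituting into (S.8) gives $1/s_i\le6K\kappa/s_{i+1}\le L\kappa/s_{i+1}$. Therefore

$$
1/s_i\le L(L\kappa)^{d_2+1-i},\qquad1\le i\le d_2+1. \tag{S.9}
$$

**Step 3: The weights on $B$.** Suppose $B\ne\{0\}$, and put $e=\max(d_1,1)$. For $1\le i\le e$, let $R=\sum_{l\le i}v_lv_l^{\mathrm T}$. The argument of Step 2 with the modes exchanged gives

$$
ai(1-t_i)-i\le W(P-P_{[i]},R)\le2t_i(\sigma^2\bar s_{i+1}/\lambda+\rho).
$$

Since $a-1=\eta$ and $a+2\rho\le K$, we obtain $\eta/t_i\le K+2\sigma^2\bar s_{i+1}/\lambda$. In particular, $1/t_e\le L$.

For $i<e$, let $B'=\operatorname{span}(v_l:l>i)$. Let $U\subseteq\mathcal S_1$ be spanned by the $i+1$ leading eigenvectors of $\Pi_{\mathcal S_1}P\Pi_{\mathcal S_1}$. The complements of $A\oplus U$ and $B'$ have total dimension $d-1$, so $D(U,B')\ge\gamma$. Hence $K\lambda\ge D(P,Q_B)\ge\bar s_{i+1}t_{i+1}\gamma$, which gives $1/t_i\le L\kappa/t_{i+1}$. Therefore

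$$
1/t_1\le L(L\kappa)^{e-1}. \tag{S.10}
$$

**Step 4: The subspaces.** Let $\ell_i(\cdot)$ denote the $i$th smallest eigenvalue. If $(i,j)$ precedes $(d_1,d_2)$, with $i<r_1$ and $j<r_2$, then applying the definition of $\gamma$ to $\widehat{\mathcal S}(i,j)$ gives

$$
\gamma\,\ell_{i+1}(P)\ell_{j+1}(Q)\le D(P,Q)\le K\lambda .
$$

Also, $P\succeq P_A$ and $Q\succeq Q_B$ imply $\ell_{d_1+i}(P)\ge s_i$ and $\ell_{d_2+i}(Q)\ge t_i$. Use the type $(d_1-1,d_2)$ if $d_1\ge1$, and the type $(d_1+1,d_2-1)$ if $d_2\ge1$. Both are admissible by (S.4). In the respective cases we obtain

$$
\ell_{d_1}(P)\le\frac{K\lambda}{\gamma t_1}\le L^2(L\kappa)^{d_1-1}\frac\lambda\gamma,\qquad
\ell_{d_2}(Q)\le\frac{K\lambda}{\gamma s_2}\le L^2(L\kappa)^{d_2-1}\frac\lambda\gamma . \tag{S.11}
$$

Write $\widehat{\mathcal S}(d_1,d_2)=(\widehat S_1,\widehat S_2)$. If $d_1$ is $0$ or $r_1$, then $\widehat S_1=\mathcal S_1$. Otherwise, every unit vector $x\in A$ satisfies

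$$
\|\Pi_{\widehat S_1}x\|^2/\ell_{d_1}(P)\le x^{\mathrm T}P^{-1}x\le1/s_1 .
$$

The two subspaces have equal dimension, so

$$
\|\Pi_{\widehat S_1}-\Pi_{\mathcal S_1}\|^2=\|\Pi_{\widehat S_1}\Pi_A\|^2\le\ell_{d_1}(P)/s_1\le\Delta .
$$

Likewise, the squared error in mode 2 is either zero or at most $\ell_{d_2}(Q)/t_1\le\Delta$. This proves (ii).

**Step 5: The type.** Let $P_-$ and $Q_-$ be the parts of the spectral decompositions of $P$ and $Q$ belonging to their $d_1$ and $d_2$ smallest eigenvalues. By (S.11), $\|P_-\|$, $\|Q_-\|$, and $\|P_-\|\|Q_-\|\sigma^2/\lambda$ are all at most $\Delta$. Since $W(P-P_-,Q-Q_-)\ge0$, (S.2) and (S.3) give

$$
\begin{aligned}
W(P,Q)&\ge W(P_-,Q)+W(P,Q_-)-W(P_-,Q_-)\\
&\ge(d_1+ad_2)(1-\Delta)-2(1+\rho)\Delta .
\end{aligned}
$$

Together with (S.5), this yields

$$
-(d+3+2\rho)\Delta\le\operatorname{trace}(I-P)-(d_1+ad_2)\le\eta/6+\rho .
$$

We have $d+3+2\rho<3K/2=L\eta/2$. Under the conditions of (iii), both bounds are thus smaller than $\eta/2$ in absolute value. The numbers $i+aj$ for distinct types with $j\le\bar d$ are at least $\eta$ apart. This proves (iii). ∎

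### S3. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Proposition 2 gives $\delta^2=O_p(1/n)$. Take $\rho=\delta^2/\lambda$, and suppose $d\ge1$. In the first run, $\rho$ and $L\Delta$ tend to zero in probability, and Theorem 1(iii) applies. In the second run, $\rho=O_p(1)$ and $\Delta=O_p(1/n)$, and Theorem 1(ii) applies. If $d=0$, then (S.5) gives $0\le\operatorname{trace}(I-P)\le\rho$, so the first run selects $(0,0)$ with probability tending to one. ∎

**Proof of Corollary 2.** The proof of Theorem 1 applies to any two matrices $\Gamma,\widehat\Gamma$ with entries in a Hilbert space. Put $\lambda=D(S_1^\perp,S_2^\perp)$. The case $\lambda=0$ follows from uniqueness, and the case $\lambda>\gamma/4$ from $\operatorname{dist}\le1$.

Otherwise, let $\Gamma'=\Gamma-\Pi_{S_1^\perp}\Gamma\Pi_{S_2^\perp}$. Then $\|\Gamma'-\Gamma\|_F^2=\lambda$ and $\|\Gamma'\|_F\le\sigma$. By the triangle inequality, $S$ is the central pair of $\Gamma'$, with gap at least $\gamma/4$. Run (2.2) with $\Gamma$ as the input and $\bar d=d$. Apply Theorem 1(ii) with $\rho=1$ twice, once with target $\Gamma$ and once with target $\Gamma'$. The output is within squared distance $C'_d\kappa^{d-1}\lambda/\gamma$ of both $\mathcal S$ and $S$, which proves the claim. ∎

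### S4. Proofs of Proposition 3, Theorem 2, and Proposition 4

**Proof of Proposition 3.** We have $\sigma^2=(d-1)(g^2+h^2)+g^2(1+\tau^2)\le2dh^2$. The stated pair is reducing because $g\theta_j=h\theta_{j+1}$ and $\theta_d=\tau$. Its type is $(\lceil d/2\rceil,\lfloor d/2\rfloor)$. It remains to show that a pair $(A^\perp,B^\perp)$ with $D(A,B)<g^2$ cannot have an earlier type.

Each $G_j$ has its nonzero rows in one block, so $\sum_jG_j\Pi_BG_j^{\mathrm T}$ is block diagonal. Replace $A$ by the span of the eigenvectors for its $\dim A$ smallest eigenvalues, chosen within blocks. This does not increase $D(A,B)$. Then treat $B$ in the same way. We may therefore assume that $A$ and $B$ are direct sums of subspaces of the blocks.

Let $c_j$ be the codimension of the subspace in $V_j$. For $j<d$, the $j$th form has singular values $g$ and $h$. The last form has norm at least $g$. So $D(A,B)<g^2$ forces

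$$
c_j+c_{j+1}\ge2\quad(j<d),\qquad c_d+c_{d+1}\ge1 .
$$

Adding the inequalities with odd index shows that the total codimension is at least $d$.

Suppose it equals $d$. Then these inequalities are equalities, and every block not appearing in them has codimension zero. Let $j^*$ be the largest odd integer not exceeding $d$. If $d$ is odd, then $c_d+c_{d+1}=1$. If $d$ is even, then $c_{d+1}=0$, so $c_d\ge1$ and $c_{d-1}=2-c_d$. In both cases $c_{j^*}\le1$. For odd $j<j^*$, we have $c_j=2-c_{j+1}\le c_{j+2}$. Thus $c_j\le1$ for all odd $j\le d$, and $\dim A^\perp\le\lceil d/2\rceil$. The type is therefore not earlier. ∎

We use Le Cam's two-point bound together with Pinsker's inequality (Tsybakov, 2009, Chapter 2). Suppose two sample distributions have Kullback–Leibler divergence at most $1/2$, and their parameters are at distance at least $2s$. Then, under one of them, any estimator has loss at least $s$ with probability at least $1/4$.

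**Proof of Theorem 2.** For (i), Markov's inequality gives $\delta^2\le4\nu_0/(\alpha^2n)=\eta\lambda/4$ with probability at least $1-\alpha$. On this event apply Theorem 1 with $\rho=\eta/4$, so that $L\le39\bar d^{\,2}$. If $L\Delta\le1$, the type is correct and the squared loss is at most $\Delta$. Otherwise the squared loss is at most one. In both cases it is at most $\min(1,L\Delta)\le C\alpha^{-2}\psi_n$.

For (ii), use Section 4.1 with $g^2=\gamma_0$ and $h^2=\sigma_0^2/(2d)$. Let $\varepsilon$ be normal with variance $\nu_0/2$ in the entry where $G_d$ depends on $\tau$, and zero elsewhere. Since $\|X-X'\|\le1$,

$$
\nu\le\mathbb E\|\mathcal Y\|_F^2\le\pi^2d^2\sigma_0^2/2+\nu_0/2\le\nu_0 .
$$

By Proposition 3, these distributions belong to $\mathcal P$. Compare $\tau=0$ with the positive $\tau$ given by

$$
\tau^2=\min\{(g/h)^{2(d-1)},\ \nu_0/(10d^2n\gamma_0)\}.
$$

The Kullback–Leibler divergence is $n\gamma_0\tau^2\pi^2d^2/(2\nu_0)\le1/2$. Since $\theta_1\le1$, the block $V_1$ shows that the squared distance between the central pairs is at least $\theta_1^2/(1+\theta_1^2)\ge\theta_1^2/2$. Finally, $\theta_1^2/8\ge c\psi_n$, and the two-point bound completes the proof. ∎

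**Proof of Proposition 4.** With $B=S_2^\perp$, a pair is reducing exactly when $B+G_2B\subseteq S_1$. Its total dimension is therefore at least $d$. A reducing pair has type $(1,d-1)$ exactly when $S_1=B$ is a real eigenline of $G_2$. As $d$ is odd, the only such line is spanned by $(1,\theta,\ldots,\theta^{d-1})$, with $\theta=\tau^{1/d}$.

Compare $\tau=0$ with $\tau=(20n)^{-1/2}$. The Kullback–Leibler divergence is $n\pi^2\tau^2\le1/2$, and the two lines are at distance at least $\theta/\sqrt2$. The two-point bound gives the claim. ∎

### S5. Proof of Theorem 3

Assume $H_0$. Let $\beta_k$ and $\alpha_k$ be orthonormal bases of $\mathcal S_k$ and $\mathcal S_k^\perp$, and let $J$ be the population version of $\widehat J$.

We first show that $J$ is injective. Suppose $J(U,V)=0$ with $(U,V)\ne0$. As $\epsilon\to0$, the spans of $\alpha_1+\epsilon\beta_1U$ and $\alpha_2+\epsilon\beta_2V$ have $D=O(\epsilon^4)$. Their complements are at distance of exact order $\epsilon$ from $\mathcal S$, which contradicts Corollary 2.

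Neither statistic depends on the choice of orthonormal bases. By Theorem 1(ii), we may thus assume that $\widehat\alpha_k-\alpha_k$ and $\widehat\beta_k-\beta_k$ are $O_p(n^{-1/2})$. Then $\widehat J\to J$ in probability. Let $\widehat H$ and $H$ be the projections onto the orthogonal complements of their ranges. Since $J$ is injective on a finite-dimensional domain, $\widehat H\to H$ in operator norm, in probability.

With probability tending to one, $\mathcal S_1^\perp$ and $\mathcal S_2^\perp$ are spanned by $\widehat\alpha_1+\widehat\beta_1U_n$ and $\widehat\alpha_2+\widehat\beta_2V_n$, where $U_n,V_n=O_p(n^{-1/2})$. Multiply $\widehat\Gamma$ on the two sides by these matrices. The corresponding product with $\Gamma$ vanishes, so

$$
\widehat\alpha_1^{\mathrm T}\widehat\Gamma\widehat\alpha_2+\widehat J(U_n,V_n)=\alpha_1^{\mathrm T}(\widehat\Gamma-\Gamma)\alpha_2+O_p(1/n).
$$

Thus $\widehat\alpha_1^{\mathrm T}\widehat\Gamma\widehat\alpha_2=O_p(n^{-1/2})$, and injectivity gives $\widehat U,\widehat V=O_p(n^{-1/2})$. Consequently,

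$$
\widetilde\alpha_1^{\mathrm T}\widehat\Gamma\widetilde\alpha_2=\widehat H(\widehat\alpha_1^{\mathrm T}\widehat\Gamma\widehat\alpha_2)+O_p(1/n)=H\{\alpha_1^{\mathrm T}(\widehat\Gamma-\Gamma)\alpha_2\}+o_p(n^{-1/2}).
$$

By (S.1) and the central limit theorem in Hilbert space, $T_n$ converges in distribution to $T=\|H\mathbb G\|_F^2$. Here $\mathbb G$ is centered Gaussian, with the covariance of $\alpha_1^{\mathrm T}\{\mathcal Z\otimes\varphi(X)\}\alpha_2$. The weights $w_l$ are the eigenvalues of the covariance of $H\mathbb G$.

Given the data, $\Xi$ is centered Gaussian. By the strong law,

$$
n^{-1}\sum_l\|(\mathcal Y_l-\overline{\mathcal Y})\otimes\widehat\varphi_l-\mathcal Z_l\otimes\varphi(X_l)\|_F^2\to0\quad\text{almost surely}.
$$

The strong law for trace class operators then shows that the conditional covariance of $\Xi$ converges in trace norm to the second moment operator of $\mathcal Z\otimes\varphi(X)$. For centered Gaussian laws, this implies weak convergence. On the block given by $\alpha_1$ and $\alpha_2$, the second moment equals the covariance, because $\alpha_1^{\mathrm T}\Gamma\alpha_2=0$.

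Hence $T_n^*=\|\widehat H(\widehat\alpha_1^{\mathrm T}\Xi\widehat\alpha_2)\|_F^2$ converges conditionally to $T$, in probability. If some $w_l>0$, then $T$ has a continuous distribution function, and the rejection probability tends to $\alpha$. This proves (i).

Under $H_1$, compactness gives a positive minimum $D_0$ of $D(S_1^\perp,S_2^\perp)$ over pairs of type $(i,j)$. The singular values of $\widetilde\alpha_k$ are at least one, so (S.2) gives $T_n/n\ge(D_0^{1/2}-\delta)_+^2$. The conditional mean of $T_n^*$ is at most that of $\|\Xi\|_F^2$, which is $O_p(1)$. The critical value is therefore $O_p(1)$, which proves (ii). ∎
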